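\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ol}{\overline{l}}
\newcommand{\orho}{\overline{\rho}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bad}{\mathbf{1}_{\Xi_e^{\perp}}}

\title{A short proof of the error bound for particle-based\\
approximations of the Gibbs posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of Zou, Mukherjee, Antil and
Aquino on the error of sequential Monte Carlo (SMC) for a Gibbs posterior whose
loss is replaced by a surrogate. We center the test function once, at the
surrogate posterior. The surrogate error is then a one-line identity. The
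sampling error follows by induction from ``second moment equals variance plus
squared mean,'' because centered functions stay centered when pulled back
through an SMC step. No normalizing constant is estimated, and no stability
lemma for the Gibbs update is needed.

The resulting bound is stronger than the original. A factor that grows like
$6^N$ in the number of steps disappears, the unspecified constant equals one,
and the surrogate tolerance need not be small.
\end{abstract}

\section{Introduction}

A Gibbs posterior updates a prior distribution through a loss function, which
plays the part of a negative log-likelihood \cite{BHW}. When evaluating the loss
requires solving a partial differential equation, it is natural to substitute a
cheap surrogate and to sample by sequential Monte Carlo (SMC) \cite{DDJ,KBJ}.
The main theorem of Zou, Mukherjee, Antil and Aquino \cite[Theorem~6.2]{ZMAA}
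bounds the total error of this procedure. It shows that the surrogate has to be
accurate only on a set of large posterior probability.

The contribution of this work is a simpler proof of that theorem, with better
constants. The whole proof consists of Lemma~\ref{lem:sur}, Lemma~\ref{lem:smc}
and one application of the triangle inequality. It relies on no outside result.

The proof in \cite{ZMAA} combines a Monte Carlo lemma, a Lipschitz estimate for
the Gibbs update, a contraction property of Markov kernels and a perturbation
theorem for the surrogate. The shortest earlier route known to us has the same
structure. For the sampling error it uses Beskos, Jasra, Muzaffer and Stuart
\cite[Theorem~3.1, Lemmas~3.1 and~3.2]{BJMS}, who follow Rebeschini and van
Handel \cite{RvH}; this is also the textbook argument \cite[Section~9.2]{SA}.
For the surrogate error it uses a total variation estimate such as Sprungk's
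\cite[Theorem~8]{Sprungk}. Both halves split a difference of two quotients, and
then bound the error in the numerator and the error in the normalizing constant
separately. In the SMC half, this costs a factor of two at every step.

It is known that this loss can be avoided with more machinery. One can telescope
along Feynman--Kac semigroups \cite[Section~7.4]{DM}, or study an unnormalized
particle measure by martingale methods and normalize at the end
\cite[Section~2]{Schweizer}. Centering the test function is also a classical
device, both in importance sampling \cite[Section~2.3.1]{APSS} and in SMC
\cite{Chopin,DM,DGMO}. Surrogate errors are measured under the posterior in
\cite{CMW,HSTZ} as well. We claim none of these ideas.

Our simplification is to carry out the entire argument within the class of
mean-zero functions with values in an interval of length two. This class is
preserved by the backward SMC step. Moreover, each quotient that we meet is
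compared with zero, so there is nothing to split. The same centered function
accounts for both sources of error.

\section{Gibbs posterior for inverse problems}

Let $\rho_0$ be a prior on a measurable space $\Xi$, and write
$\nu[f]=\int f\,d\nu$. All functions are measurable. We are given a loss $l$ and
a surrogate $\ol$ that satisfy the hypothesis of \cite{ZMAA}.

\begin{assumption}\label{as:loss}
There are constants with $0\le l\le C_l$ and $0\le\ol\le C_{\ol}$ on $\Xi$.
\end{assumption}

For a weight $W\ge0$, the Gibbs posterior and the surrogate posterior are the
probability measures
\[
 \rho\propto\exp(-Wl)\,\rho_0,\qquad \orho\propto\exp(-W\ol)\,\rho_0 .
\]
For a tolerance $e>0$, let $\Xi_e=\{|l-\ol|\le e\}$ and
$\Xi_e^{\perp}=\Xi\setminus\Xi_e$. The distance between two possibly random
probability measures is
\[
 h(\mu,\nu)=\sup_{|f|_\infty\le1}\bigl(\E|\mu[f]-\nu[f]|^2\bigr)^{1/2},
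\]
where the supremum runs over deterministic functions.

Call $\phi$ \emph{centered for $\nu$} if $\nu[\phi]=0$ and $\phi$ takes its
values in a closed interval $J$ of length two. For example, $f-\nu[f]$ is
centered for $\nu$ whenever $|f|_\infty\le1$. The interval $J$ contains the mean
$0$, so $|\phi|\le2$. Also, $\phi$ stays within distance one of the midpoint of
$J$, so its variance under any probability measure is at most one.

\section{Surrogate approximation}

We begin with the error caused by the surrogate.

\begin{lemma}\label{lem:sur}
Under Assumption~\ref{as:loss}, if $\phi$ is centered for $\orho$, then
\[
 |\rho[\phi]|\le 2\exp(WC_l)\bigl(We+\rho[\bad]\bigr).
\]
\end{lemma}

\begin{proof}
Let $r=\exp(W(l-\ol))$. Since $r\rho$ is proportional to $\orho$, we have
$\rho[r\phi]=0$. Hence
\[
 |\rho[\phi]|=|\rho[(1-r)\phi]|\le2\rho[|1-r|].
\]
Both $1$ and $r$ lie in $(0,\exp(WC_l)]$. Thus $|1-r|\le\exp(WC_l)$ everywhere,
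and the mean value theorem gives $|1-r|\le\exp(WC_l)We$ on $\Xi_e$.
\end{proof}

With $\phi=f-\orho[f]$, the lemma gives the same bound for $h(\rho,\orho)$. This
contains \cite[Theorem~3.1]{ZMAA}.

\section{Particle based approximation}

\subsection{The sequential Monte Carlo method}

Fix weights $0=W_0<W_1<\dots<W_N=W$, and let $\rho_t$ and $\orho_t$ be the two
posteriors with weight $W_t$. For $1\le t\le N$, fix a Markov kernel $\K_t$ that
leaves $\orho_t$ invariant, and put
\[
 g_t=\exp\bigl(-(W_t-W_{t-1})\ol\,\bigr),\qquad\text{so that}\qquad
 \orho_t\propto g_t\,\orho_{t-1}.
\]
The method starts from $m$ independent samples $\xi^0_1,\dots,\xi^0_m$ of
$\rho_0$. At step $t$, each of $m$ new particles independently picks a parent
$\xi^{t-1}_k$ with probability proportional to $g_t(\xi^{t-1}_k)$, and then moves
according to $\K_t$. Let $\mu_t=\frac1m\sum_i\delta_{\xi^t_i}$; this is the
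measure $\overline{\rho^E_t}$ of \cite{ZMAA}. Given the past, the particles
$\xi_i^t$ are independent and identically distributed, with
\begin{equation}\label{eq:step}
 \E\bigl[\phi(\xi^t_i)\mid\text{past}\bigr]
 =\frac{\mu_{t-1}[g_t\,\K_t\phi]}{\mu_{t-1}[g_t]} .
\end{equation}

The surrogate, the weights and the kernels are fixed before the run, as the
proof in \cite{ZMAA} also requires. They may come from an independent pilot run,
on which we then condition. Section~\ref{sec:adaptive} shows that the theorem is
false if the kernels are instead fitted to the current particles.

\begin{lemma}\label{lem:smc}
Under Assumption~\ref{as:loss}, if $\phi$ is centered for $\orho_t$, then
\[
 \E\bigl[\mu_t[\phi]^2\bigr]\le\frac{V_t}{m},\qquad
 V_t:=\sum_{s=0}^t\exp\bigl(2(W_t-W_s)C_{\ol}\bigr).
\]
\end{lemma}

\begin{proof}
For $t=0$, we are averaging $m$ independent variables of mean zero and variance
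at most one. Let $t\ge1$ and $\psi=g_t\,\K_t\phi$. Averaging by $\K_t$ and
multiplying by $g_t\in[0,1]$ both keep the values in the interval $J\ni0$. By
invariance,
$\orho_{t-1}[\psi]=\orho_{t-1}[g_t]\,\orho_t[\K_t\phi]=0$.
So $\psi$ is centered for $\orho_{t-1}$.

Given the past, $\mu_t[\phi]$ has variance at most $1/m$ and, by
\eqref{eq:step}, mean $\mu_{t-1}[\psi]/\mu_{t-1}[g_t]$. Since $g_t\ge1/c$ with
$c=\exp((W_t-W_{t-1})C_{\ol})$, induction gives
\[
 \E\bigl[\mu_t[\phi]^2\bigr]
 \le\frac1m+c^2\,\E\bigl[\mu_{t-1}[\psi]^2\bigr]
 \le\frac{1+c^2V_{t-1}}{m}=\frac{V_t}{m}.\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:loss}, for all $m\ge1$, $e>0$ and $0\le t\le N$,
\begin{equation}\label{eq:new}
 h(\mu_t,\rho_t)\le\sqrt{V_t/m}
 +2\exp(W_tC_l)\bigl(W_te+\rho_t[\bad]\bigr).
\end{equation}
In particular, the bound of \cite[Theorem~6.2]{ZMAA} holds with $C_e=1$:
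\begin{equation}\label{eq:old}
\begin{aligned}
 h(\mu_t,\rho_t)\le{}&\frac1{\sqrt m}\sum_{s=0}^t6^{t-s}
 \exp\bigl((W_t-W_s)C_{\ol}\bigr)+2\exp(W_tC_l)\,C_eW_te\\
 &+2\exp\bigl(W_tC_l+W_t\max\{C_l,C_{\ol}\}\bigr)\rho_t[\bad].
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
For $|f|_\infty\le1$, let $\phi=f-\orho_t[f]$. Then
$\mu_t[f]-\rho_t[f]=\mu_t[\phi]-\rho_t[\phi]$, and the triangle inequality in
$L^2$ with Lemmas~\ref{lem:smc} and~\ref{lem:sur} gives \eqref{eq:new}. Since
$\sqrt{V_t}\le\sum_{s\le t}\exp((W_t-W_s)C_{\ol})$, the bound \eqref{eq:old}
follows term by term.
\end{proof}

The case $t=N$ is the error bound for the posterior $\rho$ itself. Taking
$\ol=l$ and $e\downarrow0$ gives the bound for the exact loss
\cite[Theorem~6.1]{ZMAA}. The sampling term in \eqref{eq:new} is at most
$\exp(WC_{\ol})\sqrt{(N+1)/m}$, whereas the one in \eqref{eq:old} is at least
$6^N\exp(WC_{\ol})/\sqrt m$ at $t=N$. The condition $We\ll1$ of \cite{ZMAA} was
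not used.

\subsection{Accuracy for a fixed set of particles}

The remaining theorem of \cite{ZMAA} concerns particles that are reweighted but
never moved. It follows in the same way. Let $\xi_1,\dots,\xi_m$ be independent
samples of $\rho_0$, let $w_i^0\ge0$ be deterministic weights with sum one, and
set $\rho_0^E=\sum_iw_i^0\delta_{\xi_i}$. Let $\rho^E$ and $\orho^E$ be the two
posteriors formed from the prior $\rho_0^E$. Here the surrogate may depend on the
particles.

\begin{corollary}
Under Assumption~\ref{as:loss}, if $|l(\xi_i)-\ol(\xi_i)|\le e$ for all $i$, then
\[
 h(\orho^E,\rho)\le2\exp(WC_l)We
 +\exp(WC_l)\Bigl(\sum_{i=1}^m(w_i^0)^2\Bigr)^{1/2}.
\]
\end{corollary}

\begin{proof}
Let $|f|_\infty\le1$. For each realization, Lemma~\ref{lem:sur} with prior
$\rho_0^E$ gives $|\orho^E[f]-\rho^E[f]|\le2\exp(WC_l)We$. The function
$\psi=\exp(-Wl)(f-\rho[f])$ is centered for $\rho_0$, so
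$\E[\rho_0^E[\psi]^2]\le\sum_i(w_i^0)^2$. Finally,
$|\rho^E[f]-\rho[f]|\le\exp(WC_l)|\rho_0^E[\psi]|$.
\end{proof}

This is \cite[Theorem~5.6]{ZMAA} with $C=1$ and with the sampling term halved.

\section{Examples}

Two examples show the limits of Theorem~\ref{thm:main}. Neither is part of its
proof. In both, $l=\ol=0$, so that every posterior equals $\rho_0$ and the
constants $C_l$, $C_{\ol}$ and $e$ can be taken arbitrarily small.

\subsection{Dependence on the number of steps}

Let $\rho_0$ be uniform on $\{-1,1\}$, let $f(\xi)=\xi$, and let each $\K_t$ be
the identity. This is the classical Wright--Fisher model. The numbers
$u_t=\E[\mu_t[f]^2]$ satisfy $u_0=1/m$ and $u_t=u_{t-1}+(1-u_{t-1})/m$. Hence
\[
 1-(1-1/m)^{t+1}=u_t\le h(\mu_t,\rho_t)^2\le\frac{t+1}{m},
\]
where the upper bound is \eqref{eq:new}. The ratio of the two sides tends to one
as $m\to\infty$. So for zero loss, both the growth in $t$ and the constant in
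\eqref{eq:new} are optimal.

\subsection{Kernels fitted to the particles}\label{sec:adaptive}

The implementation in \cite{ZMAA} fits a Metropolis--Hastings proposal to the
current particles. Such adaptive methods have an asymptotic theory \cite{BJKT}.
However, \eqref{eq:old} can fail for this very proposal, so the restriction to
fixed kernels is not a weakness of our proof.

Take $\rho_0=\mathcal N(0,I_M)$ on $\mathbb R^M$ and $N=1$, and fix $m\ge50$. Use
one Metropolis--Hastings step, with the parameter $\gamma$ of \cite{ZMAA} equal to
zero. Let $a_j$ and $v_j$ be the mean and variance of the $j$th coordinate under
$\mu_0$. From a parent $x$, the proposal is $y_j=a_j+\sqrt{v_j}\,z_j$, with
independent standard normal $z_j$. It is accepted with probability
$\min\{1,\exp(\sum_jD_j)\}$, where
\[
 2D_j=x_j^2-y_j^2+z_j^2-(x_j-a_j)^2/v_j .
\]
By exchangeability, we may take $x=\xi_1^0$. The $D_j$ are then independent and
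identically distributed. Their variance is finite, because
$(x_j-a_j)^2\le mv_j$. Their mean is zero, because each of the four terms has
expectation one: $\E y_j^2=\E[a_j^2+v_j]=1$, and the last term is handled by
exchangeability. By the central limit theorem, the probability of acceptance has
lower limit at least $1/2$ as $M\to\infty$.

Next, $a_j\sim\mathcal N(0,1/m)$ and $mv_j\sim\chi^2_{m-1}$ are independent, so
\[
 \E y_j^4=\E a_j^4+6\,\E a_j^2\,\E v_j+3\,\E v_j^2=3+\delta,\qquad
 \delta=6(m-1)/m^2>0.
\]
Let $A=\{\xi:M^{-1}\sum_j\xi_j^4>3+\delta/2\}$. By the law of large numbers,
$\rho_0[\mathbf 1_A]\to0$ and $\mathbb P(y\in A)\to1$. Testing with
$f=2\cdot\mathbf 1_A-1$ gives
\[
 \liminf_{M\to\infty}h(\mu_1,\rho_1)
 \ge\liminf_{M\to\infty}
 2\bigl(\mathbb P(\xi_1^1\in A)-\rho_0[\mathbf 1_A]\bigr)\ge1 .
\]
On the other hand, the right side of \eqref{eq:old} can be made arbitrarily close
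to $7/\sqrt m<1$, uniformly in $M$.

\section{Conclusion}

We have proved the error bound of \cite{ZMAA} at full strength, with smaller
constants, by working only with centered test functions. One identity controls
the surrogate error, and one variance recursion controls the sampling error. The
argument uses nothing about the parameter space or the construction of the
surrogate, and nothing about the fixed mutation kernels beyond their invariance.

\end{document}
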